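# On the order of nonlinear models that reproduce a family of reduced linearizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced reduction of a nonlinear system at an unspecified working point yields a family of linear models of order $r$. We determine how many states a single nonlinear model needs in order to have this family as its linearizations. The working points are stable and labelled by the $M$ constant inputs, and the model may have feedthrough and be nonlinear in the input. For analytic systems whose linearizations all have minimal order $r$, exact agreement near a generic working point takes, in the worst case, precisely $r+M+1-\min_{1\le q\le r}(q+\lfloor M/q\rfloor)$ states. In contrast, $r+1$ states come arbitrarily close to the balanced truncation error bound on a box of working points, provided that the retained Hankel singular values stay separated from the discarded ones. For $r\ge2$ and $M\ge r+2$, a quadratic example shows that the additional state cannot be removed.

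## I. INTRODUCTION

A nonlinear plant is often studied through its linearizations at a set of working points, over which a controller is then scheduled [1]. If the plant is large, each stable linearization can be replaced by a balanced reduced model, with an error of at most twice the sum of the discarded Hankel singular values [2], [3]. Batlle and Roqueiro [4] expand this reduction in powers of a symbolic parameter, which may be the position along a curve of equilibria, and they regard the passage to several parameters as routine. A related expansion is given in [5], and other parametric methods are surveyed in [6].

These methods produce a family of linear systems of order $r$, with the parameter supplied from outside. A natural improvement, not claimed in [4], would be one nonlinear system with $r$ states that has the reduced models as its linearizations. Substituting the input for the parameter does not achieve this, because the derivatives of the matrices then enter the linearization. Wang and Rugh [7] gave the integrability conditions that a linearization family must satisfy. To our knowledge, the number of additional states that these conditions force has not been determined. Lower bounds based on Hankel singular values [2], [8] say nothing about it when the discarded values vanish.

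In this paper we find how far this improvement can be taken when the parameters are the values of the $M$ inputs.

1. For analytic systems whose linearizations have minimal order $r$, the worst-case order of an exact model near a generic working point is
$$K^*(r,M)=r+M+1-\min_{1\le q\le r}\left(q+\lfloor M/q\rfloor\right).\tag{1}$$
This equals $r$ if and only if $r=1$ or $M\le2$. For fixed $r\ge2$ it grows like $(1-1/r)M$.

2. If an arbitrarily small excess over the balanced truncation bound is accepted, $r+1$ states suffice on a whole box of working points, for any $M$. This assumes a gap after the $r$th Hankel singular value.

3. For $r\ge2$ and $M\ge r+2$ there is a system whose discarded singular values vanish, but for which the error of models with $r$ states is bounded away from zero. With fewer than $\lfloor(M+r)/2\rfloor$ states and well conditioned Jacobians, a small error forces the Jacobians to vary rapidly.

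The first result combines a count of unobservable states with the classical theory of Pfaffian systems. The second adapts the corrugations that Nash and Kuiper used for isometric embeddings.

Section II reviews linearization families and their balanced reduction. Section III proves (1), and Section IV constructs the models of order $r+1$. Section V derives the error lower bounds for a damped nonholonomic integrator, and Section VI discusses what remains open.

## II. REVIEW OF LINEARIZATION FAMILIES

Consider a smooth system
$$\dot x=f(x)+g(x)u,\qquad y=h(x),\tag{2}$$
with $N$ states and $M$ inputs. We assume that each constant input $u=m\in\Omega=[-1,1]^M$ has an equilibrium $\bar x(m)$, smooth in $m$, whose linearization $(A,B,C)(m)$ has $A(m)$ Hurwitz. Let $\bar y=h\circ\bar x$. A prime denotes the derivative with respect to $m$, and row vectors depending on $m$ are identified with 1-forms.

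Differentiating the equilibrium condition gives $B=-A\bar x'$. The transfer function of the linearization is therefore
$$G(m,s)=\bar y'-sC(sI-A)^{-1}\bar x'.$$

Its Hankel singular values $\sigma_1(m)\ge\dots\ge\sigma_N(m)\ge0$ are the square roots of the eigenvalues of the product $W_cW_o$ of the Gramians. Suppose that
$$\sigma_r(m)>\sigma_{r+1}(m),\qquad m\in\Omega.\tag{3}$$
The spectral projector of $W_cW_o$ for its $r$ largest eigenvalues is then smooth. Since $\Omega$ is contractible, it can be written as $VU^T$, with smooth $N\times r$ factors and $U^TV=I$.

We use the variant of balanced truncation that preserves the static gain [9]. The system $(A^{-1},A^{-1}B,-CA^{-1})$ has the same Gramians, and its transfer function is $G(m,1/s)-G(m,0)$. Truncating it and undoing the change $s\to1/s$ gives
$$G_r(m,s)=\bar y'-sC_r(sI-A_r)^{-1}J,\tag{4}$$
where
$$A_r=(U^TA^{-1}V)^{-1},\qquad C_r=CA^{-1}VA_r,\qquad J=U^T\bar x'.$$
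By the stability and error theorems for balanced truncation [2], [3], [9], the matrix $A_r$ is well defined and Hurwitz, and
$$\|G(m,\cdot)-G_r(m,\cdot)\|_{\mathcal H_\infty}\le2\sum_{i>r}\sigma_i(m).\tag{5}$$

By a *model of order $K$* we mean a smooth system
$$\dot z=F(z,u),\qquad y=H(z,u),\qquad z\in\mathbb R^K,$$
with smooth equilibria $\bar z(m)$ whose linearizations $(\hat A,\hat B,\hat C,\hat D)(m)$ have $\hat A(m)$ Hurwitz. As before, $\hat B=-\hat A\bar z'$, and the transfer function satisfies
$$\hat G(m,s)=\hat G(m,0)-s\hat C(sI-\hat A)^{-1}\bar z'.\tag{6}$$
The model is *exact* on a set of working points if $\hat G=G$ there. For a model defined on all of $\Omega$, the *error* is $\max_m\|G(m,\cdot)-\hat G(m,\cdot)\|_{\mathcal H_\infty}$, and we put
$$L=\max_\Omega\max\{\|\hat A\|,\|\hat A^{-1}\|,\|\hat B\|,\|\hat C\|\},\qquad \Lambda=1+\max_\Omega\left(\|\hat A'\|+\|\hat B'\|+\|\hat C'\|\right).$$
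Thus $\Lambda$ measures the first order Taylor coefficients of the linearized model.

Models can be built in the manner of [7] from any smooth Hurwitz family of the form (4). Choose $K\ge r$, a smooth map $\bar z$ into $\mathbb R^K$ and smooth invertible $K\times K$ matrices $T(m)$. Set $\hat A=T^{-1}\operatorname{diag}(A_r,-I)T$ and $\hat C=(C_r\ \ 0)T$, and consider
$$\dot z=\hat A(u)\big(z-\bar z(u)\big),\qquad y=\bar y(u)+\hat C(u)\big(z-\bar z(u)\big).\tag{7}$$
This model has steady-state output $\bar y$, and (6) gives
$$\hat G-G_r=sC_r(sI-A_r)^{-1}\left[J-(I_r\ \ 0)\,T\bar z'\right].\tag{8}$$

For instance, the bracket vanishes for $\bar z=(0,m)$ and $T=\left(\begin{smallmatrix}I&J\\0&I\end{smallmatrix}\right)$, so $r+M$ states always reproduce $G_r$. Our goal is to find how many of the $M$ additional states can be removed.

## III. ORDER OF THE EXACT MODELS

In this section $\sigma_r>\sigma_{r+1}=0$ on $\Omega$, so that $G=G_r$. By (8), we want to express the rows of $J$ through the differentials of few functions.

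**Integral foliations.** Let $\theta_1,\dots,\theta_{p+\delta}$ be analytic 1-forms on an open subset of $\mathbb R^M$, of which $\delta\in\{0,1\}$ are assumed closed, and put
$$\nu=\left\lfloor\frac{M-\delta}{p+1}\right\rfloor.\tag{9}$$
We first show that, near each point of an open dense subset, there are coordinates $t$ such that all the forms vanish on $\partial/\partial t_1,\dots,\partial/\partial t_\nu$. This count goes back to Biermann and Cartan [10], and the argument is that of the Cartan–Kähler theorem [11, Ch. III]. We include it because we need a foliation rather than a single integral manifold.

Let $Z_j$ be the set of tuples $(m,v_1,\dots,v_j)$ satisfying $\theta_i(v_a)=0$ and $d\theta_i(v_a,v_b)=0$ at $m$. A vector $v$ extends such a tuple to $Z_{j+1}$ if it solves the *polar equations*
$$\theta_i(v)=0,\qquad d\theta_i(v,v_a)=0,\quad a\le j.\tag{10}$$
At most $\delta+p(j+1)$ of these are nontrivial. For $j<\nu$ their solution space therefore has dimension at least $j+1$.

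Call a point of $Z_j$ *regular* if its vectors are independent and, for each $l<j$, the rank of the polar equations is constant on a neighbourhood of $(m,v_1,\dots,v_l)$ in $Z_l$. This is an open condition. By induction on $j$, near a regular point $Z_j$ is an analytic manifold, defined by a subset of its equations with independent differentials.

The rank of (10) is lower semicontinuous, so it is locally constant on a dense open set. For $j<\nu$, a regular point of $Z_j$ can thus be moved slightly and then extended to a regular point of $Z_{j+1}$. Hence the base points of regular points of $Z_\nu$ are dense.

It remains to construct, for each regular point of $Z_j$, a local analytic diffeomorphism $\Phi$ with
$$\Phi(0)=m,\qquad\partial_a\Phi(0)=v_a,\qquad\theta_i(\partial_a\Phi)\equiv0,\quad a\le j.$$
For $j=0$ a translation will do. Given a regular point of $Z_{j+1}$, let $\Phi_0$ be the map for its first $j$ vectors. Permute the last $M-j$ coordinates so that $v_{j+1}$ is transversal to the image of the hyperplane $\tau=0$, where $\tau=t_{j+1}$.

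Solving a maximal independent subset of (10) gives an analytic function $v(m,v_1,\dots,v_j)$, defined on a full neighbourhood of the given tuple and equal to $v_{j+1}$ at that tuple. By the constancy of the rank, it solves all of (10) on $Z_j$. Its residuals in (10) are therefore analytic combinations of the functions defining $Z_j$. The Cauchy–Kovalevskaya theorem provides a solution of
$$\partial_\tau\Phi=v(\Phi,\partial_1\Phi,\dots,\partial_j\Phi),\qquad\Phi|_{\tau=0}=\Phi_0|_{\tau=0},$$
which is a local diffeomorphism by transversality.

Put $w_{ia}=\theta_i(\partial_a\Phi)$, so that $d\theta_i(\partial_a\Phi,\partial_b\Phi)=\partial_aw_{ib}-\partial_bw_{ia}$. Suppose that all $w_{ia}$ with $a\le j$ are divisible by $\tau^n$, as they are for $n=1$. Then so are the functions defining $Z_j$, evaluated along $\Phi$, and hence so are the residuals $w_{i,j+1}$ and $\partial_\tau w_{ia}-\partial_aw_{i,j+1}$. It follows that $\tau^n$ divides $\partial_\tau w_{ia}$, and so $\tau^{n+1}$ divides $w_{ia}$. By analyticity these functions vanish, and the residuals $w_{i,j+1}$ vanish with them. This completes the induction.

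**The upper bound.** Let (2) be analytic. Then $J$ can be chosen analytic locally, and on an open dense set its rank $\rho$ is locally constant.

If $\rho<r$, we apply (9) to a basis of the row space of $J$, with $p=\rho$ and $\delta=0$. If $\rho=r$, then $G(m,\infty)=0$ gives $\bar y'=C_rJ$, which is nonzero because $C_r\ne0$ and $J$ is onto. The basis can then include the differential of a component of $\bar y$, and we take $p=r-1$ and $\delta=1$.

In both cases, let $\zeta$ consist of the last $M-\nu$ coordinates. Then $J=R\zeta'$, where $R$ is $r\times(M-\nu)$ and has rank $\rho$. Append $r-\rho$ columns to $R$ to reach rank $r$, and then append rows to obtain a locally invertible matrix $T$. With $\bar z=(\zeta,0)$ the bracket in (8) vanishes, and we have an exact model of order
$$K=r+M-\rho-\nu.$$
If $\rho<r$, this is $r+M+1-q-\lfloor M/q\rfloor$ with $q=\rho+1$. If $\rho=r$, it is $M-\lfloor(M-1)/r\rfloor$, which is at most the same expression with $q=r$. Hence $K\le K^*(r,M)$.

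**A class of examples.** Take a polynomial $\varphi$ and polynomial 1-forms $\theta_2,\dots,\theta_r$ on $\mathbb R^M$, and let $\theta_1=d\varphi$. With the convention $w_{r+1}=0$, the system
$$\begin{aligned}\dot\xi&=u-\xi,\qquad \xi\in\mathbb R^M,\\ \dot w_i&=-w_i+w_{i+1}+\theta_i(\xi)(u-\xi),\qquad i=2,\dots,r,\\ y&=\varphi(\xi)-w_2\end{aligned}\tag{11}$$
is of the form (2). Its equilibria are $\xi=m$, $w=0$, all the eigenvalues of its linearizations equal $-1$, and
$$G(m,s)=\theta_1(m)-s\sum_{i=1}^r\frac{\theta_i(m)}{(s+1)^i}.\tag{12}$$
This has the form (4), with $A_r$ a Jordan block, $C_r=e_1^T$, and $J$ the matrix with rows $\theta_i$. Its McMillan degree is $r$ wherever $\theta_r\ne0$.

Suppose that a model of order $K$ is exact at $m$, and let $\mathcal N$ be the unobservable subspace of $(\hat C,\hat A)$. Its codimension is at least $r$. Comparing (6) with (12) shows that $\bar z'v\in\mathcal N$ if and only if $Jv=0$. Therefore
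$$\ker\bar z'\subset\ker J,\qquad K-r\ge\dim\mathcal N\ge\dim\ker J-\dim\ker\bar z'.\tag{13}$$

**The lower bound.** Let $q$ be the smallest minimizer in (1). If $q=1$, then $K^*=r$ and any example of degree $r$ will do. Otherwise $2\le q\le M$, and we put
$$\rho=q-1,\qquad n=\lfloor M/q\rfloor+1,$$
so that $n\le M$ and $\rho n>M-n$.

Let $\mathcal P$ be the space of $\rho$-tuples $\beta$ of 1-forms with polynomial coefficients of degree at most $k$. Suppose that $\beta$ vanishes on a smooth $n$-dimensional manifold through the origin. This manifold is locally a graph over one of the coordinate $n$-planes. The Taylor coefficients of the pullback of $\beta$ vanish up to order $k$, which imposes
$$\rho n\binom{n+k}{n}$$
linear conditions on $\beta$. These are independent, since forms involving only the coordinates of the plane pull back to themselves. The conditions depend polynomially on at most
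$$(M-n)\binom{n+k+1}{n}$$
Taylor coefficients of the graph.

The ratio of the two binomial coefficients tends to 1, so for large $k$ the first number exceeds the second. The tuples $\beta$ in question then lie in a semialgebraic subset of $\mathcal P$ of positive codimension, and hence in the zero set of a nonzero polynomial $\Delta$.

Choose $\beta$ with $\Delta(\beta)\ne0$, so close to $(dm_1,\dots,dm_\rho)$ that its forms are independent on $\Omega$. The polynomial $m\mapsto\Delta(\beta(m+\cdot))$ is nonzero. Thus, through the points of a dense open set, $\beta$ has no integral manifold of dimension $n$ or more.

In (11), let $\varphi=0$, let the last $\rho$ forms be $\beta$, and set the others to zero. If a model is exact on an open set, shrink the set until $\bar z'$ has constant rank. By (13), the level sets of $\bar z$ are integral manifolds of $\beta$, so $\dim\ker\bar z'\le n-1$. The inequality in (13) now gives
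$$K\ge r+(M-\rho)-(n-1)=K^*(r,M).$$
We have proved the following result.

**Theorem 1.** *Let $r,M\ge1$. If (2) is analytic and all its linearizations have McMillan degree $r$, then every point of an open dense subset of $\Omega$ has a neighbourhood with an exact model of order at most $K^*(r,M)$. There is a polynomial single-output system in this class for which no model of smaller order is exact on any nonempty open set.*

## IV. APPROXIMATE MODELS WITH ONE ADDITIONAL STATE

We return to smooth systems satisfying (3), and try to make the bracket in (8) small. The idea is to rotate the reduced coordinates rapidly as $m$ changes. It comes from the corrugations of Nash [12] and Kuiper [13], with the Bessel function profile used in [14]. Constants in this section depend on the system, but not on $\varepsilon$ or $\lambda$.

**A single form.** Let $\theta$ be a smooth 1-form on $\Omega$, let $0<\varepsilon\le1$, and let $\lambda\ge\varepsilon^{-2}$. We construct smooth functions $\alpha:\Omega\to\mathbb R$ and $\psi:\Omega\to\mathbb C$ such that
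$$d\psi=e^{\mathrm i\alpha}\theta+O(\varepsilon),\tag{14}$$
$$\psi=O(\lambda^{-1}),\qquad\psi''=O(\lambda),\qquad\alpha'=O(\lambda),\qquad\alpha''=O(\lambda^2).\tag{15}$$

Let $a_*$ be a positive zero of the Bessel function
$$\mu(a)=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ia\cos t}\,dt.$$
Put $n=2^M$, and fix $\omega\in\mathbb R^n$ such that $|k\cdot\omega|\,|k|^n$ is bounded away from zero for $k\in\mathbb Z^n\setminus\{0\}$. Almost every $\omega$ has this property. For $a,t\in\mathbb R^n$, define
$$E(a,t)=\exp\Big(\mathrm i\sum_{l=1}^na_l\cos t_l\Big)=\sum_kE_k(a)e^{\mathrm ik\cdot t},\qquad\Psi(a,t)=\sum_{k\ne0}\frac{E_k(a)}{\mathrm i\,k\cdot\omega}\,e^{\mathrm ik\cdot t}.$$
For bounded $a$, the coefficients $E_k$ and their derivatives decay faster than any power of $|k|$. Hence $\Psi$ is smooth and periodic in $t$, and
$$\sum_l\omega_l\,\partial_{t_l}\Psi=E-\prod_l\mu(a_l).\tag{16}$$
Notice that neither $E$ nor $\Psi$ depends on $t_l$ when $a_l=0$.

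Consider those cubes $\varepsilon p+(-\varepsilon,\varepsilon)^M$, $p\in\mathbb Z^M$, that meet $\Omega$, and pick a point $m^p\in\Omega$ in each. Divide them into $n$ classes according to $p$ modulo 2. Cubes of the same class are disjoint. Fix a smooth function $\chi$ with compact support in $(-1,1)^M$, equal to 1 on $[-\frac12,\frac12]^M$.

On a cube of class $l$, set
$$a_l(m)=a_*\chi(m/\varepsilon-p),\qquad t_l(m)=\lambda\omega_l\,\theta(m^p)\,m,$$
and set $a_l=t_l=0$ outside the cubes of that class. Finally, let
$$\alpha=\sum_la_l\cos t_l,\qquad\psi=\lambda^{-1}\Psi(a,t).$$
Both functions are smooth, because $a_l$ vanishes near the discontinuities of $t_l$.

On the cubes of class $l$ we have $dt_l=\lambda\omega_l(\theta+O(\varepsilon))$, and outside them $\partial_{t_l}\Psi=0$. Since $da_l=O(\varepsilon^{-1})$, this gives
$$d\psi=\Big(\sum_l\omega_l\partial_{t_l}\Psi\Big)\theta+O(\varepsilon)+O\big((\lambda\varepsilon)^{-1}\big).$$
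At each point of $\Omega$ some $a_l$ equals $a_*$, so the product in (16) vanishes and we obtain (14). The chain rule gives (15), because each differentiation costs a factor $O(\lambda+\varepsilon^{-1})=O(\lambda)$.

**Several forms.** Apply this construction to the rows $\theta_1,\dots,\theta_r$ of $J$, with $\lambda_j=\varepsilon^{-j-1}$, to obtain $\alpha_j$ and $\psi_j$. The same additional coordinate can serve all the rows. In $\mathbb R^{r+1}$, let $S_j$ be the rotation of the plane $(e_j,e_{r+1})$ with
$$S_je_j=\cos\alpha_j\,e_j+\sin\alpha_j\,e_{r+1}.$$
Put $Q_0=I$ and $Q_j=S_1\cdots S_j$, and define
$$\bar z=\sum_{j=1}^rQ_{j-1}\left(\operatorname{Re}\psi_j\,e_j+\operatorname{Im}\psi_j\,e_{r+1}\right).$$

By (15), $Q_j'=O(\lambda_j)$ and $Q_j''=O(\lambda_j^2)$. The terms of $\bar z'$ in which $Q_{j-1}$ is differentiated are thus $O(\lambda_{j-1}/\lambda_j)=O(\varepsilon)$. Moreover $Q_je_j=Q_re_j$, since the later rotations fix $e_j$. From (14) we get
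$$\bar z'=\sum_jQ_je_j\,\theta_j+O(\varepsilon)=Q_r\begin{pmatrix}J\\0\end{pmatrix}+O(\varepsilon),$$
and the same derivative bounds give $\bar z''=O(\lambda_r)$.

Now use (7) with $T=Q_r^T$. The factor $sC_r(sI-A_r)^{-1}$ in (8) is bounded for $m\in\Omega$ and $\operatorname{Re}s\ge0$, so $\hat G-G_r=O(\varepsilon)$. Since $T$ is orthogonal and $\hat B=-\hat A\bar z'$, we have $L=O(1)$ and $\Lambda=O(\lambda_r)$. Rescaling $\varepsilon$ by a constant and using (5), we arrive at our second result.

**Theorem 2.** *Let (2) satisfy (3). There is a constant $c$ such that, for every $0<\varepsilon\le1$, some model of order $r+1$ has steady-state output $\bar y$ and satisfies*
$$\|G(m,\cdot)-\hat G(m,\cdot)\|_{\mathcal H_\infty}\le2\sum_{i>r}\sigma_i(m)+\varepsilon,\qquad m\in\Omega,$$
*with $L\le c$ and $\Lambda\le c\,\varepsilon^{-r-1}$.*

The construction also applies to a polynomial reduced family such as that of [4], on any box where the family is Hurwitz. One first corrects its static gain to $\bar y'$ by a feedthrough term. This puts it in the form (4) and at most doubles its error.

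## V. APPLICATION: A DAMPED NONHOLONOMIC INTEGRATOR

Let $r\ge2$, $M\ge r+2$ and $n=\lfloor(M-r)/2\rfloor$. We consider (11) with $\varphi=\xi_1$ and
$$\theta_i=dm_i\quad(i<r),\qquad\theta_r=dm_r+\sum_{j=1}^nm_{r+2j-1}\,dm_{r+2j}.\tag{17}$$
This quadratic system is a damped version of Brockett's integrator [15]. Its linearizations are reproduced exactly by a linear family of order $r$ which is affine in $m$.

It also has an exact nonlinear model of order $r+n$ on $\Omega$. Indeed, for
$$\bar z=(m_1,\dots,m_r,\ m_{r+2},m_{r+4},\dots,m_{r+2n}),$$
the bracket in (8) vanishes with a unit upper triangular $T$. We bound the error of smaller models by integrating $\theta_r$ around loops, a standard device for nonintegrable distributions.

Let a model have error at most $\varepsilon$. Evaluate $(G(m,0)-G(m,s))/s$ and its counterpart for $\hat G$ at $s=1,\dots,r$. The matrix $\mathcal V=[(s+1)^{-i}]_{s,i=1}^r$ is invertible, and (6) and (12) give
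$$\|J-R\bar z'\|\le\eta:=\gamma_r\varepsilon,\qquad R=\mathcal V^{-1}\big[\hat C(sI-\hat A)^{-1}\big]_{s=1}^r,\tag{18}$$
where $\gamma_r=2\sqrt r\,\|\mathcal V^{-1}\|$. To prove lower bounds on $\varepsilon$ we may assume that $\eta\le1/4$.

**Models with at most $r$ states.** Write $a=(m_1,\dots,m_r)$ and $b=(m_{r+1},m_{r+2})$, and set the other parameters to zero. The first $r$ columns of $J$ form the identity, so $R\,\partial_a\bar z$ is invertible. Hence $K=r$ and $\partial_a\bar z$ is invertible.

Each velocity $\dot b$ therefore has a unique lift $(\dot a,\dot b)\in\ker\bar z'$. By (18), it satisfies
$$|\dot a+b_1\dot b_2e_r|\le\eta\,(|\dot a|+|\dot b|),$$
which implies $|\dot a|\le|\dot b|$ for $|b|\le1/2$. Lifting the radii of this disc from the origin yields a smooth graph $a(b)$, with $|a|\le1/2$, on which $\bar z$ is constant.

The boundary of the graph is a closed curve of length at most $\sqrt2\pi$. The integral of $\theta_r$ along it is the area $\pi/4$ of the disc. By (18), the same integral is at most $\eta$ times the length. Thus $\eta\ge1/(4\sqrt2)>1/6$.

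**Models with fewer than $r+n$ states.** From now on $c\ge1$ denotes constants that depend only on $r$, $M$ and an upper bound for $L$. For $1\le s\le r$ we have $|\det(sI-\hat A)|\ge1$, and hence $\|(sI-\hat A)^{-1}\|\le c$. It follows that $R$ and $\bar z'=-\hat A^{-1}\hat B$ are bounded by $c$ and have Lipschitz constants at most $c\Lambda$.

This time let $b=(m_{r+1},\dots,m_{r+2n})$, and identify $\mathbb R^{2n}$ with $\mathbb C^n$ by pairing consecutive coordinates. In the space of the variables $(a,b)$, the kernel of $\bar z'(0)$ has dimension at least $n+1$. By (18), its vectors satisfy $|a|\le|b|$. Its projection $X\subset\mathbb C^n$ thus has real dimension at least $n+1$, and $X\cap\mathrm iX$ contains a complex line.

A circle of radius $\ell\le1/2$ about the origin of this line lifts to an ellipse in $\ker\bar z'(0)$. The ellipse lies within distance $2\ell$ of the origin and has length at most $4\pi\ell$. Along it,
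$$\oint\theta_r=\pi\ell^2,\qquad\oint R\,d\bar z=\oint\big(R-R(0)\big)\big(\bar z'-\bar z'(0)\big)\,dm.$$
The last integrand is quadratically small, as in the commutator estimate of [14]. From (18) we obtain
$$\ell\le4\eta+c\Lambda^2\ell^2.$$
The choice $\ell=1/(2c\Lambda^2)$ gives $\eta\ge1/(16c\Lambda^2)$. We collect these bounds.

**Theorem 3.** *Let $r\ge2$ and $M\ge r+2$. The system given by (11) and (17) has $\sigma_r>\sigma_{r+1}=0$ on $\Omega$, and has an exact model of order $\lfloor(M+r)/2\rfloor$. Every model of smaller order has error at least $1/(c\Lambda^2)$, where $c$ depends only on $r$, $M$ and a bound for $L$. Every model of order at most $r$ has error at least $1/(6\gamma_r)$, whatever its values of $L$ and $\Lambda$.*

The order in Theorem 2 is therefore optimal for these $r$ and $M$. By the triangle inequality, the last bound persists with half the constant under small perturbations of the system. A generic such perturbation makes the linearization at $m=0$ minimal, with simple Hankel singular values, as assumed in [4].

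**Three inputs.** In the smallest nonintegrable case the growth of $\Lambda$ can be found exactly. Take (11) with
$$r=2,\qquad M=3,\qquad\varphi=0,\qquad\theta_2=dm_3+m_1\,dm_2.\tag{19}$$
The first row of $J$ vanishes, so its coordinate can play the role of the additional state. Apply (14) to $\theta_2$ with $\lambda=\varepsilon^{-2}$. Let $\bar z=\psi\in\mathbb C=\mathbb R^2$, and let $T$ be the rotation taking $e^{\mathrm i\alpha}$ to $e_2$. By (8) and (15), this gives a model of order 2 with error $O(\varepsilon)$, $L=O(1)$ and $\Lambda=O(\varepsilon^{-2})$.

Conversely, take any model of order 2 with error at most $\varepsilon$, where $\varepsilon$ is small. Estimate (18) still holds, and we claim that $\|R^{-1}\|\le c$. At $s=1,2,3,4$, the function $P(s)=\hat C(sI-\hat A)^{-1}\bar z'e_3$ is within $2\varepsilon$ of $(s+1)^{-2}$. The resolvent identity gives
$$\left[\frac{P(s)-P(t)}{t-s}\right]_{s=1,2;\ t=3,4}=\mathcal VR\,\big[(tI-\hat A)^{-1}\bar z'e_3\big]_{t=3,4}.$$
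For the function $(s+1)^{-2}$, the matrix on the left has entries $(s+t+2)(s+1)^{-2}(t+1)^{-2}$ and is invertible. The last factor on the right is bounded by $c$, and the claim follows.

We conclude from (18) that $|\bar z'v|\le c\varepsilon|v|$ whenever $\theta_2(v)=0$, while $|\bar z'e_3|\ge1/c$. Follow the curve from the origin on which $\theta_2=0$ and whose projection to the $(m_1,m_2)$ plane is a clockwise circle of small radius $\ell$. It has length $O(\ell)$ and ends at $\pi\ell^2e_3$. Estimating the change of $\bar z$ along this curve, and also by Taylor's formula along the third axis, we find
$$\ell^2/c-c\Lambda\ell^4\le|\bar z(\pi\ell^2e_3)-\bar z(0)|\le c\varepsilon\ell.$$
With $\ell=2c^2\varepsilon$ this gives $\Lambda\ge1/(8c^6\varepsilon^2)$, which matches the construction.

**Theorem 4.** *For the system given by (11) and (19), fix any sufficiently large bound on $L$. As $\varepsilon\to0$, the infimum of $\Lambda$ over the models of order 2 with error at most $\varepsilon$ lies between two positive constant multiples of $\varepsilon^{-2}$.*

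## VI. CONCLUSIONS

We have determined the number of states needed to turn a family of reduced linearizations into one nonlinear model. For analytic systems near a generic working point, one or two inputs require no additional state. With more inputs the exact worst-case order is (1), and for $r\ge2$ it is unbounded in $M$ even though all the discarded Hankel singular values vanish. Under the gap condition (3), any positive tolerance lowers the cost to one additional state, which cannot in general be avoided.

Theorem 2 concerns only steady states and linearizations. Its models vary rapidly with the input, and it gives no guarantee for signals of finite amplitude. Theorem 3 shows that some such variation can be unavoidable, so a small error at every working point should not be the only test of a nonlinear reduced model.

Two questions remain open. The upper bound in Theorem 1 is local and uses analyticity, and for exact smooth models on the whole box we have only the bound $r+M$ of Section II. Also, for models of order $r+1$ with bounded $L$, when $r\ge2$ and $M\ge r+4$, we have placed the worst-case growth of $\Lambda$ between $\varepsilon^{-1/2}$ and $\varepsilon^{-r-1}$, but we have not found its exponent.
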